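# Scheduling Weighted Packets with Deadlines at the Golden Ratio in a Queue Larger by a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the finite queue model of Quality-of-Service buffer management, weighted packets with hard deadlines arrive online at a queue of limited capacity, and one packet can be sent per step. With an unlimited queue, the optimal deterministic competitive ratio is $\phi=(1+\sqrt5)/2$. With a finite queue, the best published ratio is $2$. We ask how large the online queue must be to recover exactly $\phi$ against an offline algorithm whose queue has capacity $b$.

For $b\ge2$ the answer is $\Theta(b)$. We give a deterministic algorithm that stores $O(b)$ packets and is strictly $\phi$-competitive against capacity $b$, for arbitrary weights and deadlines. No capacity allows a smaller deterministic ratio, and no capacity below $b/\phi$ allows this one.

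The algorithm lets a waiting packet lend a small part of its priority to another packet. We show that this creates a surplus over the ratio $\phi$ whenever a lack of space can cause a loss. The constant in $O(b)$ is absolute but very large, and the case of equal capacities is not settled here.

## 1 Introduction

A router that handles valuable, time-critical traffic must decide which packet to send and which packets to keep. The *bounded-delay model* [8, 11] isolates the first decision by making the queue unlimited. Li's *finite queue model* [12] includes both.

The second decision is difficult in its own right. A heavy urgent packet and a lighter patient one compete for the same space, and only future arrivals show which was worth keeping. Li [12] used this conflict to prove that algorithms which keep an optimal provisional schedule cannot be better than $2$-competitive as the capacity grows.

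We ask whether extra space removes this difficulty completely. One expects the loss to fade as the online queue grows. It is not clear that any finite capacity makes the loss vanish, since the ratio $\phi$ is already the best possible with an unlimited queue. We show that a constant factor of extra space is enough.

### 1.1 Problem setting

Time consists of steps $1,2,\dots$. An input is a finite sequence of packets. Packet $p$ has a release time $r_p$, a deadline $d_p\ge r_p$ and a weight $w_p>0$. In each step, packets first arrive one at a time. After each arrival, an algorithm with capacity $B$ retains at most $B$ packets, and dropped packets are lost. The algorithm then sends at most one retained packet whose deadline has not passed, and gains its weight. Capacity counts packets and does not limit the algorithm's bookkeeping.

Let $\mathrm{OPT}_b$ be the largest gain of an offline algorithm with capacity $b$. An online algorithm is *strictly $c$-competitive against capacity $b$* if its gain $\mathrm{ALG}$ satisfies $c\cdot \mathrm{ALG}\ge \mathrm{OPT}_b$ on every input.

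### 1.2 Related work

In the bounded-delay model, no deterministic algorithm has a ratio below $\phi$, even if $d_p\le r_p+1$ for all packets [1, 4, 8]. Englert and Westermann [5] obtained the ratio $2\sqrt2-1$. Veselý, Chrobak, Jeż and Sgall [15] closed the gap with a $\phi$-competitive algorithm, which assumes an unlimited queue.

Azar and Levy [2] gave a $9.82$-competitive algorithm for several bounded queues. For one queue, Li [12] gave the ratios $3$ (deterministic) and $\phi^2$ (randomized). Fung [7] improved both to $2$; see also [13]. Fung's algorithm always sends its heaviest packet, so extra space does not lower its ratio.

Comparison with an adversary that has less memory goes back to Sleator and Tarjan [14]. Extra speed was studied for scheduling in [10] and for packets with deadlines in [9]. We know of no earlier study of extra space in the finite queue model.

We use several known ideas. Virtual deadlines, and the placement of packets as late as possible, appear in [12]. Guaranteed values for future steps that never decrease are central in [5, 15]. Our basic bid has the same coefficients as the selection rule of [15]. Treating each weight threshold separately is in the spirit of the zero-one principle [3], and preempting only for a constant-factor improvement is standard in streaming matching [6]. The loans between packets, and the surplus they yield, are to our knowledge new.

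### 1.3 Our contributions

1. We give a deterministic algorithm LEND with capacity $O(b)$ that is strictly $\phi$-competitive against capacity $b$ (Section 2).
2. We observe that, for $b\ge2$, both the ratio and the order of the capacity are optimal (Section 3).

| Online capacity | Offline capacity | Deterministic upper bound | Deterministic lower bound |
|---|---|---|---|
| unlimited | unlimited | $\phi$ [15] | $\phi$ [1, 4, 8] |
| $b$ | $b\ge2$ | $2$ [7] | $\phi$ |
| $Cb$, for a large absolute constant $C$ | $b\ge2$ | $\phi$ (this paper) | $\phi$ |

## 2 Algorithm LEND and Its Analysis

### 2.1 Intuitions of designing LEND

The natural way to save space is to shorten long deadlines. This has a cost.

**Example 1.** In each of the steps $1,\dots,L$, a unit-weight packet arrives that must be sent at once. In step $1$, another $b-1$ unit-weight packets arrive with very late deadlines. Then $\mathrm{OPT}_b=L+b-1$. If every lifetime is cut to $L$ steps, the optimum falls to $L$. $\square$

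Thus a $\phi$-competitive algorithm for the shortened input is not enough. We need an algorithm that does strictly better than $\phi$ whenever shortening causes a loss.

Consider two similar packets $p$ and $n$, where $p$ is due first. If $p$ is sent early, it vacates a step in which $n$ could be sent. Sending $p$ early is therefore cheaper than it would be without $n$, and $p$ can bid slightly more for the current step. We call the increase a *loan* from $n$. A loan that is used will be repaid with a profit. A loan that is offered but not used shows that the current step was worth more than the analysis requires. In both cases we obtain a surplus.

A loss from shortening requires a long backlog or a long wait. Either will produce a surplus proportional to $L$, whereas the loss is proportional to $b$.

### 2.2 Algorithm LEND

The algorithm has an integer parameter $L\ge b$. Put
$$x=\phi^{-2}=1-1/\phi,\qquad \gamma=10^{-2},\qquad \varepsilon=10^{-4}.$$
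*Block* $k$ consists of the steps $(k-1)L+1,\dots,kL$. A packet $p$ released in block $k$ gets the *virtual deadline* $\tau_p=\min\{d_p,(k+3)L\}$. Its *window* $[r_p,\tau_p]$ has at most $4L$ steps and meets at most four blocks.

**The ledger.** The algorithm lists all packets it has ever admitted, in order of arrival. Each has a *book value* $u_p$, initially $w_p$. An entry stays in this *ledger* after its packet has left the queue.

For each *level* $\theta>0$, scan the entries with $u_p\ge\theta$ in order. Each takes the last free step of its window, if there is one. If $p$ takes step $s$, we say that $p$ *owns the cell* $(s,\theta)$. The *area* of a set of cells is the sum, over all steps, of the measure of its levels.

Deleting entries can only shrink the set of steps taken after each prefix of the scan. This follows by induction: if an entry takes $s$ in the shorter list, then in the longer list $s$ is either already taken or is again the last free step of the window. Hence the occupied levels of step $s$ form an interval $(0,h(s)]$.

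During step $t\le\tau_p$, the *floor* of $p$ is
$$F(p)=\min_{t\le s\le\tau_p}h(s).$$
When $p$ arrives, and before it is entered, we fix
$$f_p=\min\{w_p,F(p)\},\qquad m_p=w_p-f_p,$$
$$\ell_p=f_p+xm_p,\qquad v_p=\ell_p-\gamma m_p,\qquad z_p=\ell_p-2\gamma m_p.$$
We call $m_p$ the *mass* of $p$. Note that $w_p-\ell_p=m_p/\phi$ and $w_p\le\phi^2\ell_p$. To *trim $p$ to $z$* means to replace $u_p$ by $\min\{u_p,\max\{z,F(p)\}\}$.

**Lemma 2.1.** If the ledger changes only by appending and trimming, the following hold.

(a) If $p$ owns $(s,\theta)$ and $(s',\theta')$ with $\theta<\theta'$, then $s\le s'$.

(b) An entry $p$ owns one cell at each level in $(f_p,u_p]$ and no other cells. Also $u_p\ge f_p$.

(c) If the cells $(t,\theta),\dots,(d,\theta)$ are all occupied at some moment of step $t$, they keep their owners forever. In particular, floors never decrease, and trimming does not change them.

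(d) The cells of step $t$ do not change after the last arrival of step $t$.

*Proof.* A step that is free when $p$ is scanned at level $\theta$ is also free when $p$ is scanned at level $\theta'$. This gives (a).

Appending $p$ in step $t$ changes no occupied cell. It gives $p$ cells exactly at the levels in $(f_p,w_p]$, all in steps $\ge t$.

Trimming $p$ in step $t$ deletes it from the scans at some levels $\theta>F(p)$. At such a level, some step $s\in[t,\tau_p]$ is free, and it stays free after the deletion. Every entry with virtual deadline at least $s$ has $s$ in its window. So it takes a step after $s$ in both scans, unless it is the deleted entry. The remaining entries can only take steps before $s$ and are unaffected. Thus only cells beyond a free cell $(s,\theta)$ with $s\ge t$ change, and every other entry owns a cell at level $\theta$ exactly if it did before. This proves (c) and (d). It also proves (b), since $F(p)\ge f_p$ by (c). $\blacksquare$

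**Packet arrivals.** A stored packet is either *active* or *pledged*. Each block has a *roster*, initially empty, of at most $802L$ packets released in that block. A packet leaves the roster only by being replaced.

> **Algorithm 1: arrival of $p$.**
> 1. If $m_p=0$, *refuse* $p$.
> 2. Otherwise, if the current roster is not full, admit $p$ and add it to the roster.
> 3. Otherwise, let $q$ be a member of least mass. If $m_p\le20m_q$, refuse $p$. If $m_p>20m_q$, admit $p$ and let it replace $q$ in the roster. If the replaced packet $q$ is active, *evict* it: drop it and trim it to $0$.
>
> An admitted packet is stored as active and appended to the ledger.

**Packet delivery.** From now on, "at step $t$" refers to the moment between the arrivals and the delivery of step $t$. Let $e_t=h(t)$ at this moment. Let $g_t$ be the highest level of a cell of step $t$ owned by an active packet, or $0$ if there is none.

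A stored packet $n$ is *available* in either of two cases:

- it is active and $F(n)\le\ell_n+\varepsilon m_n$;
- it is pledged and, since being pledged, has made fewer than two loans in the current block.

An available packet $n$ *can lend* to an active packet $p\ne n$ if
$$\tau_p\le\tau_n,\qquad f_p\le f_n+\gamma m_n,\qquad \ell_p\ge z_n. \tag{1}$$
If $n$ is pledged, we also require that $\tau_p$ lie in the current block. Let $a_p$ be the maximum of $\varepsilon m_n$ over the packets $n$ that can lend to $p$, or $0$ if there are none. The *bid* of $p$ is $\ell_p+a_p$.

> **Algorithm 2: delivery in step $t$.**
> 1. If some bid is at least $e_t$, choose a packet with the highest bid and let $y_t$ be its bid. This is a *purchase*. Otherwise, choose the owner of $(t,g_t)$ and put $y_t=g_t$. This is a *cover*; nothing is chosen if $g_t=0$.
> 2. If a pledged packet $n$ has $v_n>y_t$, choose instead a pledged packet with the largest $v_n$ and put $y_t=v_n$. This is a *redemption*.
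> 3. Send the chosen packet and update the ledger.
>    - After a cover, or a purchase with $a_p=0$, trim the sent packet to $0$.
>    - After a purchase of $p$ with $a_p>0$, let $n$ attain $a_p$. We say that $n$ *makes a loan* to $p$. Trim $p$ to $z_n$. If $n$ is active, declare it pledged and trim it to $z_n$.
>    - After the redemption of $n$, trim to $0$ both $n$ and each of its borrowers $p$ with $\tau_p\ge t$.
> 4. Drop the stored packets with virtual deadline $t$.

Ties are broken by order of arrival.

**Remark 1.** All active packets belong to the last four rosters, and at most one packet is pledged per step. So LEND stores at most $4\cdot802L+4L=3212L$ packets.

**Remark 2.** A packet makes at most $1+2\cdot4=9$ loans.

### 2.3 Analysis of LEND

**Theorem 2.1.** There is an absolute constant $C_0$ such that, for all $b\ge1$ and $L\ge C_0b$, LEND is strictly $\phi$-competitive against capacity $b$. It stores at most $3212L$ packets.

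Define the *price* of step $t$ as $\beta_t=\max\{e_t,y_t\}$. An active packet *retires* when it is sent, pledged or evicted. The following invariants hold.

- **$I_1$.** The price $\beta_t$ is at least every bid at step $t$. Moreover, $y_t\ge g_t$, and $y_t\ge v_n$ for every packet $n$ that is pledged at step $t$.
- **$I_2$.** If $p$ retires in or before step $s\le\tau_p$, then $u_p\le\beta_s$ from the end of step $s$ on.

Invariant $I_1$ is immediate from Algorithm 2. For $I_2$, consider the last trimming of $p$ up to the end of step $s$. The floor used in it is at most $e_s$, by Lemma 2.1(c). Its target is $0$, or $z_n$ for a lender $n$ that has not yet been redeemed. In the latter case $y_s\ge z_n$, by (1) in the step of the loan and by $I_1$ afterwards.

Fix an input and an optimal schedule with capacity $b$. Let $\mathbb O$ be its set of packets, and let $s(p)$ be the step in which it sends $p$. We use only that these steps are distinct, that they respect the true release times and deadlines, and that
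$$|\{p\in\mathbb O: r_p\le t\le s(p)\}|\le b\quad\text{for every }t. \tag{2}$$
A packet $p\in\mathbb O$ is *late* if $s(p)>\tau_p$.

We first prove the ratio $\phi$ with an explicit surplus and an explicit loss for late packets. We then bound the surplus from below in two situations, and finally show that it pays for the loss.

#### 2.3.1 The surplus

Unless a time is specified, book values and cells refer to the final ledger. For a purchased packet, $a_p$ is its value in the step of purchase. For a refused packet, put $u_p=f_p$.

Let $\mathcal P$ be the set of packets that are sent as covers or are dropped at their virtual deadline while active. Every admitted packet falls in exactly one row of the following table, which defines $E_p$ and $k_p$.

| Packet $p$ | $E_p$ | $k_p$ | Upper bound on $u_p$ |
|---|---|---|---|
| in $\mathcal P$ | $m_p/\phi$ | $0$ | $w_p$ |
| purchased | $2a_p$ | $a_p$ | $\ell_p+a_p$ |
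| ever pledged | $2\varepsilon m_p$ | $\varepsilon m_p$ | $\ell_p+\varepsilon m_p$ |
| evicted | $m_p$ | $\varepsilon m_p$ | $w_p$ |

The bound for a purchased packet follows from (1) and $F(p)\le e_t\le y_t$. The bound for a pledged packet follows from availability. In every row,
$$E_p\ge k_p,\qquad u_p-E_p\le\ell_p-k_p. \tag{3}$$
Put $A_p=E_p+w_p-u_p$, and define the *surplus* of an admitted packet by
$$\sigma_p=\begin{cases}A_p&\text{if }p\notin\mathbb O,\\ E_p+\beta_{s(p)}-u_p&\text{if }p\in\mathbb O\text{ is not late},\\ E_p&\text{if }p\text{ is late}.\end{cases}$$

**Lemma 2.2.** Every admitted packet has $\sigma_p\ge k_p\ge0$. If $p\in\mathbb O$ is active at step $s(p)$, then $\sigma_p\ge\beta_{s(p)}-\ell_p$. Every other admitted $p\in\mathbb O$ has $\sigma_p\ge E_p$. If $p\notin\mathbb O$, then $\sigma_p\ge m_p/\phi$.

*Proof.* If $p$ is active at step $s(p)$, then (3) and $I_1$ give $\sigma_p\ge\beta_{s(p)}-\ell_p+k_p\ge k_p$. Any other admitted $p\in\mathbb O$ is late or has retired by step $s(p)$, so $\sigma_p\ge E_p$ by definition or by $I_2$. If $p\notin\mathbb O$, then (3) gives $\sigma_p\ge w_p-\ell_p+k_p$. $\blacksquare$

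Call a cell $(t,\theta)$ with $\theta\le\min\{e_t,y_t\}$ *spare*, unless its owner belongs to $\mathcal P$ and is active at step $t$. Let $Z_t$ be the area of the spare cells of step $t$, and let $W_t=\beta_t-e_t$. Put
$$Z=\sum_tZ_t,\qquad W=\sum_tW_t,\qquad \Xi=\sum_p\sigma_p+W+Z.$$
Call a lender *busy* if it makes two loans in a block throughout which it is pledged and is not redeemed.

**Lemma 2.3.**
$$\phi\cdot\mathrm{ALG}-\mathrm{OPT}_b\ \ge\ \frac{\Xi}{10}+\sum_{n\text{ busy}}m_n-\sum_{j\text{ late}}u_j.$$

*Proof.* **The adversary's gain.** An admitted $p\in\mathbb O$ has $w_p=A_p-\sigma_p+\beta_{s(p)}$ if it is not late, and $w_p=A_p-\sigma_p+u_p$ if it is late. For $p\notin\mathbb O$ we have $A_p-\sigma_p=0$. A refused packet has $w_p=f_p+m_p$, and $f_p\le\beta_s$ throughout its window. Hence
$$\mathrm{OPT}_b\le\sum_t\beta_t+\sum_p(A_p-\sigma_p)+\sum_{j\text{ late}}u_j+\sum_{p\in\mathbb O\text{ refused}}m_p. \tag{4}$$
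By Lemma 2.1(b, d), $\sum_te_t=\sum_p(u_p-f_p)$. Therefore
$$\sum_t\beta_t+\sum_pA_p=W+\phi\sum_{\mathcal P}m_p+\sum_{\text{purchased}}(m_p+2a_p)+(1+2\varepsilon)\sum_{\text{pledged}}m_n+2\sum_{\text{evicted}}m_p. \tag{5}$$

**The algorithm's gain.** If $p\in\mathcal P$ is never sent, all its cells lie in steps at which it is active. If $p$ is sent as a cover in step $t$, the same holds for its cells at the levels $(f_p,y_t]$, by Lemma 2.1(a). Each such cell $(s,\theta)$ has $\theta\le g_s\le\min\{e_s,y_s\}$ and is not spare. Since $\min\{e_s,y_s\}=y_s-W_s$, we get
$$\sum_{\mathcal P}m_p\le\sum_ty_t-W-Z+\sum_{\text{covers}}(w_p-y_t).$$
A purchase has $\phi(w_p-y_t)=m_p-\phi a_p$. A redemption has $\phi(w_n-y_t)=(1+\phi\gamma)m_n$. It follows that
$$\phi\cdot\mathrm{ALG}\ge\phi(W+Z)+\phi\sum_{\mathcal P}m_p+\sum_{\text{purchased}}(m_p-\phi a_p)+(1+\phi\gamma)\sum_{\text{redeemed}}m_n.$$
Subtract (5). By Remark 2, the terms in $\varepsilon$ that belong to a lender $n$, including those of its borrowers, total at most $(9(\phi+2)+2)\varepsilon m_n<0.004m_n<\phi\gamma m_n$. Thus
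$$\phi\cdot\mathrm{ALG}-\sum_t\beta_t-\sum_pA_p\ge\frac W\phi+\phi Z-1.004\sum_{\text{unredeemed}}m_n-2\sum_{\text{evicted}}m_p, \tag{6}$$
where "unredeemed" refers to pledged packets that are never sent.

**Repaying the loans.** Let $n$ be a lender, and let $q$ be $n$ or one of its borrowers. Suppose that $n$ is not redeemed in or before step $\tau_q$. Then $u_q\ge z_n$. By (1) and Lemma 2.1(b), $q$ owns a cell at every level in $(f_n+\gamma m_n,z_n]$. These cells have area $(x-3\gamma)m_n\ge0.35m_n$.

They are all spare. Indeed, $q\notin\mathcal P$, and such a cell $(s,\theta)$ satisfies $\theta\le g_s\le y_s$ if $q$ is active at step $s$, and $\theta\le v_n\le y_s$ otherwise.

For an unredeemed lender, apply this to the lender and its first borrower. For a busy lender, apply it to the two borrowers that make it busy, which are due in that same block. All these packets are distinct, so
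$$1.5Z\ge1.05\sum_{\text{unredeemed}}m_n+1.05\sum_{\text{busy}}m_n. \tag{7}$$

**Refusals and evictions.** Fix a block. Let $N$ be the total mass of its admitted packets outside $\mathbb O$. Let $\rho$ be the least mass in its final roster, or $0$ if the roster never fills. Once the roster is full, its least mass never decreases.

By (2), at most $L+b\le2L$ packets of $\mathbb O$ are released in the block. Hence $N\ge800L\rho$, and the refused packets of $\mathbb O$ have total mass at most $2L\cdot20\rho\le N/20$. A packet evicted by $p$ has mass at most $\min\{m_p/20,\rho\}$. So the evicted packets have total mass at most $N/20+2L\rho\le N/10$. Summing over the blocks and using Lemma 2.2,
$$\sum_{p\in\mathbb O\text{ refused}}m_p+2\sum_{\text{evicted}}m_p\le\frac\phi4\sum_p\sigma_p\le\frac12\sum_p\sigma_p. \tag{8}$$
The lemma follows from (4), (6), (7), (8) and $\phi-1.5>0.1$. $\blacksquare$

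#### 2.3.2 Long backlogs

Let $\Xi(t)$ be the part of $\Xi$ that comes from the steps in $(t-12L,t]$ and the packets released in them. At step $t$, call a cell *upcoming* if its step is at least $t$.

**Lemma 2.4.** There are absolute constants $c_1>0$ and $C_1$ with the following property. If $L\ge C_1b$ and, at step $t$, at least $L/8$ upcoming cells of level $\lambda$ are occupied, then $\Xi(t)\ge c_1L\lambda$.

*Proof.* Suppose not. Then there is a sequence of counterexamples along which $b/L\to0$, hence $L\to\infty$, and $\Xi(t)=o(L\lambda)$. All asymptotic notation refers to this sequence. The algorithm is invariant under scaling of the weights, so assume $\lambda=1$.

Every step and release time considered below lies in $(t-12L,t]$, apart from the steps of upcoming cells. We use three facts about this range:

- the values $\sigma_p$, $W_s$ and $Z_s$ sum to $o(L)$;
- the admitted packets outside $\mathbb O$ have total mass $o(L)$, by Lemma 2.2;
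- at most $13L$ packets of $\mathbb O$ are released, by (2).

**Step 1: a backlog of active packets.** We find a step $t'\in(t-4L,t]$ and a level $\lambda'\in\{1/2,1\}$ such that, at step $t'$,

(i) $\Omega(L)$ upcoming cells of level $\lambda'$ are occupied, and

(ii) the upcoming cells of level at most $\lambda'$ with active owners have area $\Omega(L)$.

At step $t$, the occupied upcoming cells with levels in $(1/2,1]$ have area at least $L/16$. If active packets own half of this area, take $t'=t$ and $\lambda'=1$.

Otherwise, retired packets own area at least $L/32$. Packets that were pledged or evicted own area $o(L)$, since $m_p\le\sigma_p/\varepsilon$ for them. For a packet $p$ sent as a purchase or a cover, let $F_p$ be its floor when it was sent. It keeps cells above $F_p$ only if it borrowed from some $n$. In that case $F_p\ge f_n$, because $\tau_p\le\tau_n$. So those cells have levels in $(f_n,z_n]$ and area at most $m_n=a_p/\varepsilon\le\sigma_p/\varepsilon$. They too total $o(L)$.

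Hence there is a set $S$ of $\Omega(L)$ packets, sent before $t$ as purchases or covers, with $F_p>1/2$ and $\tau_p\ge t$. Let $t'$ be the first step in which one of them is sent. Then $t-t'\ge|S|$. At step $t'$, all cells in $[t',t]\times(0,1/2]$ are occupied, and they keep their owners. This gives (i) with $\lambda'=1/2$.

For (ii), let $p\in S$ be sent in step $s$.

- If $y_s\ge1/4$, each cell in $\{s\}\times(0,1/4]$ is spare or has an owner that is active at step $s$. Such an owner already holds the cell at step $t'$ and is active then.
- If $y_s<1/4$, then $y_s<e_s$, so $p$ is a cover and owns $(s,y_s)$. Thus $p$ is present and active at step $t'$. By Lemma 2.1(a, b), it then owns upcoming cells at all levels in $(1/4,1/2]$.

One of these cases holds for at least half of $S$. Since the spare cells have area $o(L)$, (ii) follows.

**Step 2: a recent cheap step.** In (ii), the owners outside $\mathbb O$ account for area $o(L)$. There are at most $13L$ other owners, each with area at most $1$. So, for some constant $c>0$, there are $\Omega(L)$ owners in $\mathbb O$ with $m_p\ge c$. They all have $f_p<1$.

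Discard the at most $b$ of them with $s(p)\ge t'$ and the $o(L)$ with $\sigma_p>c/10$. Let $J$ be the remaining set. Each $p\in J$ is active at step $s(p)$, so
$$\ell_p\le\beta_{s(p)}\le\ell_p+m_p/10.$$
Thus $w_p-\beta_{s(p)}\ge m_p/2$, while $w_p\le(1+1/c)m_p$. Consequently $w_p\ge(1+\eta)\beta_{s(p)}$ for a constant $\eta>0$. Put
$$\mu=\min_{p\in J}\beta_{s(p)}\ge xc,\qquad \Theta=(\mu,(1+\eta)\mu].$$

At step $t'$, every level $\theta\in\Theta$ has $\Omega(L)$ occupied upcoming cells. For $\theta\le\lambda'$ this follows from (i). For $\theta>\lambda'$, each $p\in J$ has $u_p=w_p\ge\theta$ at that time, and so owns such a cell by Lemma 2.1(a, b).

**Step 3: many packets wait together.** For $\theta\in\Theta$, let $t_0=t_0(\theta)$ be the last step before $t'$ whose price is below $\theta$. By the definition of $\mu$, it exists and exceeds $t'-4L$. Let $U(\theta)$ be the set of packets that, at step $t'$, own a cell $(s,\theta)$ with $s>t_0$. Let $V(\theta)$ be the number of steps $s$ with $t_0<s<t'$ and $e_s<\theta$. Then
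$$|U(\theta)|\ge\Omega(L)+(t'-t_0-1)-V(\theta).$$
By (2), at most $(t'-t_0-1)+b$ members of $U(\theta)$ are sent by the adversary after $t_0$. Let $X(\theta)$ be the set of members that it sends by step $t_0$. We obtain
$$|X(\theta)|\ge\Omega(L)-b-V(\theta)-|U(\theta)\setminus\mathbb O|.$$

Integrate over $\Theta$. A step $s$ is counted in $V(\theta)$ only if $e_s<\theta\le\beta_s$, so it contributes at most $W_s$. A packet $p$ belongs to $U(\theta)$ on a set of levels of measure at most $m_p$. The last two terms therefore integrate to $o(L)$. Since $\mu=\Omega(1)$,
$$\int_\Theta|X(\theta)|\,d\theta=\Omega(L\mu).$$
For a small enough constant $c'>0$, the packets of $\mathbb O$ with $m_p<c'\mu$ contribute at most half of this integral. Only $o(L)$ packets have $\sigma_p>\varepsilon c'\mu/4$. So for some $\theta\in\Theta$, the set $X(\theta)$ contains $\Omega(L)$ packets with
$$m_p\ge c'\mu,\qquad \sigma_p\le\varepsilon c'\mu/4. \tag{9}$$
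At step $t'$, each of them has book value at least $\theta>\beta_{t_0}$. By $I_2$, it is active at every step from its release through $t_0$. By $I_1$, it has $\ell_p<\theta$, and hence $w_p=O(\mu)$.

**Step 4: a loan is offered.** For these packets, the points $(f_p/\mu,m_p/\mu)$ lie in a bounded square, and their number tends to infinity. So two of the packets, $p$ and $p'$, have values of $f$ and of $m$ that differ by $o(\mu)$. Say $s(p')<s(p)=s$. Both are active at step $s$, and Lemma 2.2 and (9) give
$$\beta_s\le\ell_p+\varepsilon c'\mu/4. \tag{10}$$
Write $\{p,p'\}=\{q,n\}$ with $\tau_q\le\tau_n$. Far enough along the sequence, (1) holds for $q$ and $n$. Also $F(n)\le\beta_s\le\ell_n+\varepsilon m_n$ at step $s$, by (9) and (10). So $n$ can lend to $q$, and $I_1$ gives
$$\beta_s\ge\ell_q+\varepsilon m_n\ge\ell_p+\varepsilon c'\mu-o(\mu).$$
This contradicts (10). $\blacksquare$

#### 2.3.3 Long waits

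**Lemma 2.5.** There is an absolute constant $c_2>0$ with the following property. Let $L\ge C_1b$. If a packet $n$ is available at every step of a block $I$ and $\tau_n$ lies after $I$, then
$$\max_{t\in I}\Xi(t)\ge c_2Lm_n.$$

*Proof.* By $I_1$, we have $\beta_s\ge v_n$ for all $s\in I$. Consider the cells of $I\times(f_n,f_n+\gamma m_n]$, which have area $H=\gamma Lm_n$. One of the following four kinds has area at least $H/4$.

1. *Empty cells.* They lie below the price, so $\sum_{s\in I}W_s\ge H/4$.

2. *Cells whose owner was released before $I$.* The lowest eighth of the levels holds area at most $H/8$. Hence some level $\lambda\ge\gamma m_n/8$ has at least $L/8$ cells of this kind. At the first step of $I$, their owners already hold cells of level $\lambda$. Those cells are upcoming, because past cells never change. Apply Lemma 2.4.

3. *Cells whose owner has its virtual deadline after $I$.* Again, some level $\lambda\ge\gamma m_n/8$ has at least $L/8$ such cells. Let $(s,\lambda)$ be the first of them. Its owner took the last free step of its window. So, at step $s$, all cells of level $\lambda$ from $s$ to the end of $I$ are occupied. Apply Lemma 2.4.

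4. *Cells whose owner $p$ has its window inside $I$.* Such a packet has $p\ne n$ and $f_p<f_n+\gamma m_n$. At every step $s$ at which $p$ is active,
$$\beta_s\ge\ell_p+\varepsilon m_n. \tag{11}$$
Indeed, if $\ell_p\ge z_n$, then $n$ can lend to $p$. Otherwise, $\beta_s\ge v_n>\ell_p+\gamma m_n$.

   We claim that $\sigma_p\ge\varepsilon\min\{m_p,m_n\}$, and use Lemma 2.2. If $p$ is purchased in step $s$, then $\beta_s=\ell_p+a_p$, so $\sigma_p\ge a_p\ge\varepsilon m_n$ by (11). If $p$ is pledged or evicted, then $\sigma_p\ge\varepsilon m_p$. If $p\in\mathcal P\cap\mathbb O$ is active at step $s(p)$, then $\sigma_p\ge\varepsilon m_n$ by (11). Any other $p\in\mathcal P$ has $\sigma_p\ge m_p/\phi$.

   The cells of $p$ under consideration have area at most $\min\{m_p,m_n\}$. So the packets released in $I$ have total surplus at least $\varepsilon H/4$.

Each case gives the stated bound. $\blacksquare$

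#### 2.3.4 Late packets

*Proof of Theorem 2.1.* The storage bound is Remark 1. Assume $L\ge C_1b$.

Let $\lambda_k$ be the minimum of $h(s)$ over block $k+3$, measured at the first step of that block. Consider any packet whose virtual deadline is at least $(k+3)L$. By Lemma 2.1(c), its floor is at most $\lambda_k$ at all times up to the end of block $k+2$.

Let $\nu_k$ be the largest mass of a packet that has virtual deadline at least $(k+3)L$ and is available throughout block $k+1$ or throughout block $k+2$. Put $\nu_k=0$ if there is none.

Lemmas 2.4 and 2.5 bound $L\lambda_k$ and $L\nu_k$ by constant multiples of values $\Xi(t)$ with $t$ in blocks $k+1$ to $k+3$. Each term of $\Xi$ occurs in these bounds for only a bounded number of $k$. Hence, for an absolute constant $C_2$,
$$L\sum_k(\phi^2\lambda_k+\nu_k)\le C_2\,\Xi. \tag{12}$$

Let $j$ be a late packet released in block $k$. Then $\tau_j=(k+3)L$, and by (2) there are at most $b$ such packets. We bound $u_j$ in four exhaustive cases.

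1. *$j$ is refused.* Then $u_j=f_j\le\lambda_k$.

2. *$j$ is active at every step of block $k+1$.* If it is available at all these steps, then $u_j\le f_j+m_j\le\lambda_k+\nu_k$. Otherwise its floor exceeds $\ell_j$ at one of them, and $u_j\le\phi^2\ell_j\le\phi^2\lambda_k$.

3. *$j$ retires by the end of block $k+1$ and is trimmed to $0$ by the end of block $k+2$.* Then $u_j\le\lambda_k$.

4. *$j$ retires by the end of block $k+1$ and is not trimmed to $0$ by the end of block $k+2$.* Then $j$ is a lender $n$ or a borrower from a lender $n$, where $n$ stays pledged and is not redeemed throughout block $k+2$. Since $\tau_n\ge\tau_j$, we have $f_n\le\lambda_k$, and
$$u_j\le\max\{\lambda_k,z_n\}\le\lambda_k+xm_n.$$
If $n$ makes fewer than two loans in block $k+2$, it is available throughout that block, and $m_n\le\nu_k$. Otherwise $n$ is busy, and we charge $xm_n$ to $n$.

In case 4, the packet $j$ is $n$ or its first borrower, because later loans go only to packets due in the block of the loan. So a busy lender is charged at most $2xm_n\le m_n$ in total. With (12), this gives
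$$\sum_{j\text{ late}}u_j\le b\sum_k(\phi^2\lambda_k+\nu_k)+\sum_{n\text{ busy}}m_n\le\frac{C_2b}{L}\,\Xi+\sum_{n\text{ busy}}m_n.$$
Take $C_0=\max\{1,C_1,10C_2\}$. Lemma 2.3 then yields $\phi\cdot\mathrm{ALG}\ge\mathrm{OPT}_b$. $\blacksquare$

## 3 The Optimal Ratio and Capacity

**Theorem 3.1.** Let $b\ge2$. No deterministic online algorithm, of any capacity, is strictly $c$-competitive against capacity $b$ with $c<\phi$. The least capacity at which a deterministic algorithm is strictly $\phi$-competitive against capacity $b$ lies between $b/\phi$ and $Cb$, for an absolute constant $C$.

*Proof.* The lower bound of $\phi$ in [1, 4, 8] holds for algorithms with unlimited queues, on inputs with $d_p\le r_p+1$ for all $p$. On such an input, an offline algorithm needs to keep in step $t$ only the packets it sends in steps $t$ and $t+1$. So capacity $2$ suffices for the adversary.

Next, release $b$ unit-weight packets with deadline $b$ in step $1$. Then $\mathrm{OPT}_b=b$, while an algorithm with capacity $B$ gains at most $B$. Hence the ratio $\phi$ requires $B\ge b/\phi$.

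The upper bound is Theorem 2.1 with $L=\lceil C_0\rceil b$. $\blacksquare$

## 4 Conclusions and Open Problems

A queue larger by a constant factor makes the deterministic ratio of the finite queue model equal to that of the bounded-delay model. The factor does not depend on the weights, the deadlines or the length of the input.

Our constant comes from a limiting argument, and we have not evaluated it. The main open problem is its true value, and in particular whether equal capacities already allow the ratio $\phi$. It is also open whether a constant factor of extra space gives the ratio $\phi$ in the multi-buffer model of [2], independently of the number of queues.
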